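# How Far Is the Exit? On the Limits of Analyzing $h^+$ in Acyclic Invertible Planning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann (2011) showed that $h^+$ has no local minima in planning tasks with an acyclic causal graph and invertible transitions. His TorchLight analysis also bounds exit distance, but may overestimate it exponentially. We examine how much of this error can be avoided. Consider such tasks with $n$ binary variables, where TorchLight's bound is below $2^n$, and suppose that an optimal relaxed plan is given. For all $0<\gamma<\eta<1$, distinguishing exit distance at most $2^{n^\gamma}$ from exit distance at least $2^{n^\eta}$ is **PSPACE**-complete, even with at most four prevail conditions per operator. For all $0<\gamma,\delta<1$, with no limit on the number of conditions, distinguishing $2^{n^\gamma}$ from $2^{\delta n}$ is **NP**-hard. If $\gamma\le\delta/50$, this second problem is also in **NP**, although the exit paths in question may be superpolynomially long. The same three results hold for optimal plan length.

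## 1. Introduction

Much of the success of delete relaxation heuristics has been explained through two properties of the optimal relaxation heuristic $h^+$. In many benchmarks it has no local minima, and its flat regions can be left in few steps (Hoffmann, 2005). The first property says that progress is always possible. The second, measured by *exit distance*, says how long progress takes.

Hoffmann (2011) showed how to infer both properties from the task description. His basic result excludes local minima whenever the causal graph is acyclic and all transitions are invertible. We call such tasks *basic*. His tool TorchLight recognizes them in polynomial time and returns an upper bound on exit distance. He also showed that this bound can be exponentially too large, and left its refinement to future work.

One might expect a great deal of room for refinement. In a basic task every step can be undone, and plan existence is easy to decide. It is natural to suspect that the main obstacle is the **NP**-hardness of computing $h^+$ itself. Our main lower bound shows otherwise:

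> *In basic tasks with $n$ binary variables, even the logarithm of exit distance is **PSPACE**-hard to approximate within a factor $n^{1-\varepsilon}$, for every $\varepsilon>0$. This remains so when an optimal relaxed plan is given.*

For binary variables TorchLight's bound is always below $2^n$. Can an analysis at least improve this to $2^{\delta n}$ whenever the true value is as small as $2^{n^\gamma}$? In polynomial time it cannot, for any $\delta<1$, unless **P** = **NP**. With an **NP** oracle it can, for every $\delta>0$, provided that $\gamma\le\delta/50$. The reason is a combinatorial property of basic tasks. Every path contains a small set of steps that, reused recursively, connect its endpoints much faster than the trivial bound suggests, as long as the path itself is not too long. Thus our **PSPACE**-hardness result cannot be extended from $2^{n^{1-\varepsilon}}$ to $2^{\delta n}$ for all $\gamma>0$, unless **NP** = **PSPACE**.

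Section 2 gives the background. Section 3 introduces our gadgets through the **NP**-hardness construction, and Section 4 summarizes the results. Sections 5 and 6 present the **PSPACE**-hardness construction and the **NP** certificates. Section 7 discusses related work and Section 8 concludes. The main text explains the arguments, and Appendix A contains the full proofs.

## 2. Background

We follow the terminology of Hoffmann (2011). A planning task has finite-domain variables $x\in X$ with domains $D_x$, an initial state $s_I$, a goal, and operators. Its state space has all assignments to $X$ as vertices. A *fact* is a variable-value pair. In a *relaxed plan*, operators add their effects without removing earlier facts, and $h^+(s)$ is the length of a shortest relaxed plan for $s$.

Let $0<h^+(s)<\infty$. An *exit* for $s$ is a state reachable from $s$ that has the same $h^+$ value and has a successor with a smaller one. The *exit distance* $ed(s)$ is the distance from $s$ to the nearest exit.

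A task is *basic* if it satisfies the following requirements.

1. Every operator affects one variable. Its preconditions on other variables are its (prevail) *conditions*.
2. The causal graph is acyclic. That is, the variables can be ordered so that the conditions of each operator concern only variables earlier than the one it affects. We fix such an order.
3. Every transition is invertible. That is, if an operator can move $x$ from $c$ to $c'$, then some operator whose conditions are a subset of the first operator's can move $x$ from $c'$ to $c$.

We measure tasks by $n=\sum_x(|D_x|-1)$. There are at most $2^n$ states, and in binary tasks $n=|X|$. Logarithms are to base 2.

The state space of a basic task is undirected. Hence $h^+$ differs by at most 1 between neighbors, and so

$$ed(s)+1=\text{the distance from } s \text{ to the nearest state with smaller } h^+. \tag{1}$$

In particular, the diameter of the state space bounds all finite exit distances.

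We study the promise problem $\mathrm{Exit}(f,f')$. Its input is a basic task with $f(n)<f'(n)$, a state $s$ with $0<h^+(s)<\infty$, and an optimal relaxed plan for $s$. The answer is "yes" if $ed(s)\le f(n)$ and "no" if $ed(s)\ge f'(n)$.

For comparison, consider TorchLight's global bound (Hoffmann, 2011, Theorem 4) on a binary basic task. It assigns cost 1 to a goal variable, assigns to each relevant ancestor the sum of the costs of its successors, and adds up these costs. Each variable at most doubles the total, so the bound is below $2^n$.

Our lower bounds use basic tasks of a special form.

**Definition 1.** *A* toggle task *has ordered variables with domain $\{0,1\}$. Each variable $x$ has one or more* guards, *which are partial states over earlier variables. Each guard yields two operators, flipping $x$ in either direction under that condition. The initial state is all zeros. The goal is 1 for the last variable and 0 for all others. The task is* flat *if, for each variable $x$ except the last, there is a later variable all of whose guards require $x=1$.*

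By induction on the number of variables, the state space of a toggle task is connected. Flatness makes $h^+$ trivial on the part of the state space that matters to us.

**Lemma 1.** *In a flat toggle task with last variable $z$, we have $h^+(s)=n$ if $s(z)=0$, and $h^+(s)<n$ otherwise. Flipping every variable once, in order, is an optimal relaxed plan for $s_I$. Every path from $s_I$ to an exit flips all variables other than $z$.*

## 3. An Illustrative Example

A common way to create a gap in plan length is to make unwanted transitions expensive. This does not help here. Deleting transitions together with their inverses leaves a basic task, whose solvability is again easy to decide. We will instead let the gap grow by a factor in each of many stages.

The first difficulty is that a variable can be flipped in a single step whenever its guard happens to hold. We therefore store each logical bit in two variables. A *cell* is a pair $Y=(Y^0,Y^1)$ of binary variables. It *shows* $b$ if both variables have value $b$, and we write $\langle Y=b\rangle$ for this partial state.

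A path *switches* $Y$ if it flips both variables of $Y$. It *pins $Y$ to $b$* if $Y$ never shows $1-b$ on the path. A path on which $Y$ shows both values switches $Y$. Consequently, a path that does not switch $Y$ pins it to some value. Pinning is inherited by subpaths.

Let $\varphi$ be a 3-CNF formula with $q\ge1$ variables and $m\ge1$ clauses. We build $K$ *columns*. Column $k$ consists of the following, in this order.

- *Register cells* $R_{1,k},\dots,R_{q,k}$, which hold an assignment for $\varphi$. The guard of $R^b_{j,k}$ is $\langle T_{k-1}=b\rangle$, or empty if $k=1$.
- One *clause variable* per clause. It has one guard per literal, requiring the corresponding register of column $k$ to show the satisfying value.
- *Counter variables* $e_1,\dots,e_M$. Let $\alpha_0$ and $\beta_0$ set all clause variables of the column to 0 and to 1, respectively. Let $\alpha_i=\alpha_{i-1}\cup\{e_i=0\}$ and $\beta_i=\alpha_{i-1}\cup\{e_i=1\}$. The guard of $e_i$ is $\beta_{i-1}$.
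- A *test cell* $T_k$. The guard of $T_k^0$ is $\alpha_M$, and the guard of $T_k^1$ is $\beta_M$.

A last variable $z$, whose guard requires all other variables to be 1, makes the task flat.

The counter is the familiar Chinese rings mechanism. To switch $T_k$, a path must flip all clause variables of column $k$ in each of $2^M$ rounds. If $\varphi$ is satisfiable, the registers can stay at a satisfying assignment during all these rounds, and the costs of the columns add up. If $\varphi$ is unsatisfiable, each round must switch a register, and therefore must switch $T_{k-1}$. Now the costs of the columns multiply. Choosing $M$ and $K$ suitably gives:

**Theorem 1.** *Let $0<\gamma,\delta<1$. From a 3-CNF formula one can construct in polynomial time a flat toggle task whose state space has diameter at most $2^{n^\gamma}$ if the formula is satisfiable, and in which $ed(s_I)\ge2^{\delta n}$ otherwise. Hence $\mathrm{Exit}(2^{n^\gamma},2^{\delta n})$ is **NP**-hard.*

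The proofs of Lemma 1 and Theorem 1 are in Appendix A.1.

## 4. Synopsis of Technical Results

Table 1 lists the results.

| "Yes" | "No" | Parameters | Result | Theorem |
|---|---|---|---|---|
| $ed\le2^{n^\gamma}$ | $ed\ge2^{n^\eta}$ | $0<\gamma<\eta<1$ | **PSPACE**-complete, already for binary variables and at most four conditions | 2 |
| $ed\le2^{n^\gamma}$ | $ed\ge2^{\delta n}$ | $0<\gamma,\delta<1$ | **NP**-hard, already for binary variables | 1 |
| $ed\le2^{n^\gamma}$ | $ed\ge2^{\delta n}$ | $0<\delta<1$, $0<\gamma\le\delta/50$ | In **NP**, for arbitrary finite domains | 4 |

Table 1: Estimating exit distance in basic tasks, given an optimal relaxed plan.

Call an analysis *sound* if the number it returns is always an upper bound on exit distance. The table has three consequences for sound analyses of basic tasks.

(A) Unless **P** = **NP**, every sound polynomial-time analysis returns at least $2^{\delta n}$ on infinitely many binary tasks of diameter at most $2^{n^\gamma}$. On these tasks it returns more than the $\delta$-th power of TorchLight's bound, where $\delta$ can be arbitrarily close to 1.

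(B) Suppose the analysis may also query an oracle from the polynomial hierarchy **PH**, and so can evaluate $h^+$ exactly. Unless **PH** = **PSPACE**, it still returns at least $2^{n^\eta}$ on infinitely many tasks of diameter at most $2^{n^\gamma}$.

(C) There is a sound polynomial-time analysis with an **NP** oracle that, for each $0<\delta<1$ and all large $n$, returns less than $2^{\delta n}$ whenever $ed(s)\le2^{n^{\delta/50}}$.

Since our "yes" instances have small diameter, (A) and (B) apply to global analysis of a task as well as local analysis of a state. Table 1 also holds with optimal plan length in place of exit distance. In our hard tasks that length lies between $ed(s_I)$ and the diameter, and our membership proofs work equally well with a goal state as the target.

## 5. Amplifying a Quantified Formula

Consider now a quantified formula
$$\Phi=Q_q\xi_q\cdots Q_1\xi_1\,\varphi,$$
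where $\varphi$ is in 3-CNF with $m\ge1$ clauses and $q\ge1$. Note that $\xi_1$ is innermost. Deciding the truth of $\Phi$ is **PSPACE**-complete (Stockmeyer & Meyer, 1973).

The construction of Section 3 does not carry over directly. Even for a true formula, the registers have to be rewritten many times. If each rewrite required a complete run of the previous column, the costs would multiply for true and false formulas alike.

We resolve this by guarding the register for $\xi_j$ with a test of *only the $j$ innermost quantifiers* in the previous column. We also require neighboring columns to agree on their register contents.

**Definition 2.** *The* grid *for $\Phi$ has columns $k=1,\dots,K$. Column $k$ consists of the following cells, in this order.*

- *Register cells $R_{1,k},\dots,R_{q,k}$. The guard of $R^b_{j,k}$ is $\langle T_{j,k-1}=b\rangle$, or empty if $k=1$.*
- *One check cell for each clause of the column. These clauses are those of $\varphi$, with $\xi_j$ and $\neg\xi_j$ read as $\langle R_{j,k}=1\rangle$ and $\langle R_{j,k}=0\rangle$. For $k\ge2$ they also include the equality clauses*
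$$\langle R_{j,k}=b\rangle\vee\langle R_{j,k-1}=1-b\rangle\qquad(1\le j\le q,\ b\in\{0,1\}).$$
*The check cells of all columns form a single sequence. If $C$ is a check cell with predecessor $C'$, then $C^b$ has the guard $\langle C'=b\rangle\cup\lambda$ for each literal $\lambda$ of its clause. For the very first check cell the guards are just the literals. We write $T_{0,k}$ for the last check cell of column $k$.*
- *Cells $E_{1,k},T_{1,k},\dots,E_{q,k},T_{q,k}$, whose guards are*
$$E^b_{j,k}:\ \begin{cases}\langle T_{j-1,k}=1\rangle&\text{if }Q_j=\exists,\\ \langle T_{j-1,k}=1\rangle\cup\langle R_{j,k}=b\rangle&\text{if }Q_j=\forall,\end{cases}\qquad T^b_{j,k}:\ \langle T_{j-1,k}=0\rangle\cup\langle E_{j,k}=b\rangle.$$

*Row 0 consists of the check cells. Row $j\ge1$ consists of all $R_{j,k}$, $E_{j,k}$ and $T_{j,k}$.*

To obtain a flat task, let $y_1,\dots,y_N$ be the variables of the grid. Append variables $z_1,\dots,z_N$, where $z_1$ has guard $\{y_1=1\}$ and each other $z_i$ has guard $\{y_i=1,z_{i-1}=1\}$. Then $n=2N$, and

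$$16K\le n\le4K(m+5q). \tag{2}$$

If $\Phi$ is true, we can evaluate it in all columns together, by recursion over the *rows*. Each row calls the rows below it polynomially often, so the cost is $n^{O(q)}$.

If $\Phi$ is false, the cost grows with the number of *columns*. Switching $T_{j,k}$ requires switching $T_{j-1,k}$ twice. During each of these two rounds, a path can either keep a losing value of $\xi_j$ or change it. The first option leaves it with a false subformula. The second requires switching $T_{j,k-1}$, and the equality clauses force that test to face the same losing position. Each column thus doubles the cost.

**Theorem 2.** *Let $0<\gamma<\eta<1$. From $\Phi$ one can construct in polynomial time a flat toggle task whose state space has diameter at most $2^{n^\gamma}$ if $\Phi$ is true, and in which $ed(s_I)\ge2^{n^\eta}$ otherwise. The task has at most $6n$ operators, each with at most four conditions. Hence $\mathrm{Exit}(2^{n^\gamma},2^{n^\eta})$ is **PSPACE**-complete.*

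The proof is in Appendix A.2.

## 6. Certifying Exit Distance Bounds

It is tempting to try to combine Theorems 1 and 2, and obtain **PSPACE**-hardness with "no" instances at $2^{\delta n}$. We now show that for small $\gamma$ this would imply **NP** = **PSPACE**. Variables in this section have arbitrary finite domains.

A path of length $2^{n^\gamma}$ is too long to serve as a certificate. In a basic task, however, each of its steps can be reused in many other states.

**Definition 3.** *A* walk *$\sigma$ is a sequence of assignments to an ordered set of variables, in which each step changes exactly one variable. Let $V_x(\sigma)$ be the set of values taken by $x$. We set*
$$\mathrm{box}(\sigma)=\prod_xV_x(\sigma),\qquad \mathrm{wt}(\sigma)=\sum_x(|V_x(\sigma)|-1),$$
*and call $\mathrm{wt}(\sigma)$ the* weight *of $\sigma$.*

*A step $(u,u')$ changing $x$* licenses *moving $x$ between $u(x)$ and $u'(x)$, in either direction, in every state that agrees with $u$ on all variables earlier than $x$. For a set $A$ of steps, $d_A$ is the distance under licensed moves, and $\mathrm{diam}(\sigma,A)$ is the largest value of $d_A$ on $\mathrm{box}(\sigma)$.*

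If $A$ consists of arcs of the state space of a basic task, then every licensed move is also an arc. So $d_A$ is an upper bound on the true distance. Moreover, $d_A$ can be computed in polynomial time (Lemma 5). It remains to find a small set $A$ for which it is a useful bound.

Keeping one step for each newly visited fact gives $\mathrm{diam}(\sigma,A)<2^{\mathrm{wt}(\sigma)}$. We lower the exponent in stages. Divide the variables into consecutive blocks. For each block, take a roughly shortest subwalk that visits almost all facts of the block. Its two halves miss many facts of that block. They also miss many facts of *every other block that needs a subwalk at least as long*. Applying the previous stage to these halves therefore gives a saving whenever an earlier block needs a subwalk at least as long as a later one. A walk of length $2^g$ has only $g$ length scales, so there are many such pairs of blocks.

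**Theorem 3.** *Let $g,n\ge1$ and $c\ge0$ be integers. Every walk $\sigma$ of length at most $2^g$ and weight $m\le n$ has a set $A$ of at most $(20g)^c\,m$ steps such that*
$$\log\big(1+\mathrm{diam}(\sigma,A)\big)\le\frac{50\,m}{50+c}+(20g)^c\lceil\log 3n\rceil .$$

We apply this to a shortest path from $s$ to a state with smaller $h^+$.

**Theorem 4.** *For basic tasks with arbitrary finite domains, the following hold.*

*(a) If $0<\delta<1$ and $0<\gamma\le\delta/50$, then $\mathrm{Exit}(2^{n^\gamma},2^{\delta n})$ is in **NP**, and hence is **NP**-complete.*

*(b) Given a state $s$ with finite exit distance in a task with $n\ge2$, a polynomial-time algorithm with an **NP** oracle can compute a number $B\ge ed(s)$ such that*
$$\log(1+B)=O\!\left(\frac{n\,\log\log(ed(s)+4)}{\log n}\right).$$

The proofs are in Appendix A.3.

## 7. Related Work

Hoffmann (2011, Theorem 1) proves that exit distance is **PSPACE**-complete for unrestricted tasks. His reduction embeds an arbitrary planning task and adds irreversible operators, so it does not apply to basic tasks. His variant of Example 6 shows that one particular bound can be far off. Our lower bounds concern every efficient analysis, on tasks where TorchLight's test for the absence of local minima succeeds. Keeping $h^+$ constant by requiring variables to return to their initial values, as in Lemma 1, is an idea from his examples.

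The closest complexity results are those of Jonsson, Jonsson, and Lööw (2013, 2014). They prove plan existence **PSPACE**-complete for acyclic causal graphs, and the idea of evaluating quantified formulas within such a graph is theirs. They also show that, with strongly connected domain transition graphs, plan existence is easy while bounded plan existence remains hard. That class allows the way back to have different conditions from the way forward. Theorem 2 requires identical conditions in both directions, and still gives a nearly exponential gap. Exact optimal planning in basic tasks is already **NP**-hard in Logistics (Helmert, 2003), where plans have polynomial length.

Several of our tools come from work on tractable planning. The counter in Section 3 is the one used by Jonsson and Bäckström (1998) to obtain exponentially long plans. Bounds on plan length in terms of paths in the causal graph appear in Brafman and Domshlak (2003). Lemma 7 changes one variable at a time and restores its ancestors, as do the macros of Giménez and Jonsson (2008). Lemma 5 is essentially a result of Jonsson (2009, Theorems 3.3 and 3.5) on fully specified preconditions, and we include a short proof for completeness. To our knowledge, the grid construction and Theorem 3 are new.

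Hardness results are known for other explanations of search performance as well. Helmert, Sievers, Rovner, and Corrêa (2022) study the verification and synthesis of descending potential heuristics. Nguyen (2026) shows that planning width is hard to approximate even when the optimal plan is given.

Finally, we compare with TorchLight's *global* bound because its analysis of optimal relaxed plans (Hoffmann, 2011, Theorem 2) is not correct as printed. That analysis omits dependencies whose conditions hold in the current state. Appendix A.4 gives a three-variable counterexample. It does not affect the basic result, and none of our proofs uses that theorem.

## 8. Conclusion

Acyclicity and invertibility settle whether $h^+$ has local minima, but leave the distance to an exit very hard to estimate. In the worst case over binary tasks, no polynomial-time analysis improves TorchLight's exponent by a constant factor unless **P** = **NP**. An **NP** oracle gives any constant-factor improvement when the true distance is small enough. Reducing the exponent to $n^{1-\varepsilon}$ on such tasks is **PSPACE**-hard.

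We have not determined the exact complexity of $\mathrm{Exit}(2^{n^\gamma},2^{\delta n})$ for all $\delta/50<\gamma<1$. The obstacle is the term $(20g)^c$ in Theorem 3. Also, our hard tasks have deep causal graphs, so the results leave room for better bounds on the shallow graphs found in many benchmarks.

## Appendix A. Technical Details and Proofs

Subpaths and subwalks are always contiguous. We call them *disjoint* if they share no step.

### A.1 Flat Tasks and Satisfiability

*Proof of Lemma 1.* Flipping the variables once each, in order, is applicable in the relaxation, because both values of all earlier variables are available. This gives a relaxed plan of length $n$. If $s(z)=1$, its last step can be omitted.

If $s(z)=0$, every relaxed plan flips $z$. Suppose it flips all variables later than $x$. Then it needs $x=1$ by flatness, and it needs $x=0$ for the goal, so it flips $x$ too. Thus $h^+(s)=n$.

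An exit for $s_I$ is therefore a state in which $z=0$ and $z$ can be flipped. Extend a path from $s_I$ to an exit by this flip. All variables start at 0, so flatness and the same downward induction show that the extended path flips all of them. ∎

*Proof of Theorem 1.* Use the task of Section 3. A column has $W=2q+m+M+2$ variables, and $n=KW+1$.

Suppose that $\varphi$ is unsatisfiable. A path between a state satisfying $\alpha_i$ and one satisfying $\beta_i$ flips $e_i$. It thus leads from $\alpha_{i-1}$ through $\beta_{i-1}$ to $\alpha_{i-1}$. By induction, a path switching $T_k$ has $2^M$ disjoint subpaths that each visit both $\alpha_0$ and $\beta_0$.

Each such subpath flips every clause variable of column $k$. If it pinned all registers of the column, the pinned values would satisfy $\varphi$. It therefore switches a register, and for $k\ge2$ it switches $T_{k-1}$. Hence switching $T_k$ takes at least $2^{Mk}$ steps. Lemma 1 gives $ed(s_I)\ge2^{MK}$.

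Suppose that $\varphi$ is satisfiable. While the registers of column $k$ show a satisfying assignment, its clause variables can be flipped freely. Its $m+M+2$ non-register variables then form a toggle task, and can be given any values in fewer than $2^{m+M+2}$ steps. By making $T_k$ show 0 and then 1, we can give the registers of column $k+1$ any values in at most $2\cdot2^{m+M+2}+2q\le2^W$ steps. The registers of column 1 are always free.

To reach any target assignment of the columns, first write a satisfying assignment into columns $1,\dots,K$ in turn. Then, for $k=K,\dots,1$, set the non-register variables of column $k$ to their targets, followed by its registers. The latter disturbs only column $k-1$. This takes at most $3K2^W$ steps. Allowing for one flip of $z$, the diameter is at most $6K2^W+1$.

Choose an integer $a$ with $a/(a+1)\ge\delta$, and set $M=a(2q+m+3)$ and $K=W^{\lceil2/\gamma\rceil}$. The task has polynomial size, and $MK\ge\delta K(W+1)\ge\delta n$. Also, $n^\gamma\ge W^2\ge\log(6K2^W+1)$ once the formula exceeds a constant size, which we ensure by repeating clauses. Lemma 1 supplies the optimal relaxed plan. ∎

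### A.2 Quantified Formulas

We write $\Phi[a_q,\dots,a_{j+1}]$ for the formula obtained by fixing $\xi_q,\dots,\xi_{j+1}$ to these values and removing their quantifiers. The sequence $(a_q,\dots,a_{j+1})$ is *losing* if this formula is false and the same holds for every prefix of the sequence, including the empty one.

The grid has three properties.

**(P1)** For $k\ge2$, a path switching $R_{j,k}$ switches $T_{j,k-1}$. This is immediate from the guards.

**(P2)** A path switching $T_{0,k}$ switches every earlier check cell. Hence, for each clause of columns $1,\dots,k$, some literal holds at some state of the path. In particular, if the path pins $R_{j,k'}$ and $R_{j,k'-1}$, where $2\le k'\le k$, then it pins them to the same value. Otherwise one of their equality clauses would have no such literal.

**(P3)** Let $j\ge1$ and $b\in\{0,1\}$. A path switching $T_{j,k}$ has two disjoint subpaths that each switch $T_{j-1,k}$. If $Q_j=\forall$, they can be chosen so that each contains a state where $R_{j,k}$ shows $b$.

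To see (P3), take a flip of $T^0_{j,k}$ and a flip of $T^1_{j,k}$. At both, $T_{j-1,k}$ shows 0. The cell $E_{j,k}$ shows different values at the two flips, so $E^b_{j,k}$ is flipped between them. Split the intervening path at the state from which that flip is made.

**Lemma 2.** *Let $0\le j\le q$, and let $(a_q,\dots,a_{j+1})$ be losing. If a path $\pi$ switches $T_{j,k}$ and pins $R_{i,k}$ to $a_i$ for all $i>j$, then $|\pi|\ge2^{k+j-q}$.*

*Proof.* We use induction on $k$, and for fixed $k$ on $j$. For $j=0$ there is no such path, since by (P2) the assignment $(a_q,\dots,a_1)$ would satisfy $\varphi$.

Let $j\ge1$ and $\theta=k+j-q$. Switching a cell takes at least two steps, so we may assume $\theta\ge2$. If $Q_j=\forall$, choose $b$ so that $\Phi[a_q,\dots,a_{j+1},b]$ is false. Otherwise choose $b$ arbitrarily. Let $\rho$ be either of the subpaths given by (P3). It suffices to show $|\rho|\ge2^{\theta-1}$, so assume the contrary. By repeated use of (P3), $\rho$ switches $T_{0,k}$.

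We prove the following for $i=q,q-1,\dots,j$ in turn:

> $(*)$ The path $\rho$ switches none of the cells $R_{i,k'}$ with $k-(i-j)\le k'\le k$. If $i>j$, it pins all of them to $a_i$.

In this range $k'\ge\theta\ge2$. Suppose that $\rho$ switches $R_{i,k'}$. By (P1) it switches $T_{i,k'-1}$. For every $i'>i$ we have $k'-1\ge k-(i'-j)$, so $\rho$ pins $R_{i',k'-1}$ to $a_{i'}$ by the cases of $(*)$ already proved. The induction hypothesis for column $k'-1$ gives
$$|\rho|\ge2^{k'-1+i-q}\ge2^{\theta-1},$$
a contradiction. Thus $\rho$ switches none of these cells, and pins each of them. If $i>j$, it pins $R_{i,k}$ to $a_i$ because $\pi$ does, and (P2) carries this value through the whole range. This proves $(*)$.

By $(*)$ for $i=j$, the path $\rho$ pins $R_{j,k}$ to some value $a_j$. If $Q_j=\forall$, then $a_j=b$, because $b$ is shown on $\rho$. For either quantifier, $(a_q,\dots,a_j)$ is losing. Since $\rho$ switches $T_{j-1,k}$, the induction hypothesis for $j-1$ gives $|\rho|\ge2^{\theta-1}$, again a contradiction. ∎

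For true formulas we need a way to rewrite a whole row cheaply.

**Lemma 3.** *Let $Y_1,\dots,Y_p$ be cells. Suppose that $Y_i^b$ can be flipped in one move whenever $Y_1,\dots,Y_{i-1}$ all show $b$. Then all cells can be made to show 0 in at most $2p^2$ moves.*

*Proof.* If $Y_1,\dots,Y_i$ show 0, then the sweep $Y_i^0,\dots,Y_1^0,Y_1^1,\dots,Y_i^1$ is legal and makes them all show 1. We can thus set $Y^0_{i+1}$ to 0, sweep, set $Y^1_{i+1}$ to 0, and undo the sweep. This takes at most $4i+2$ moves, and $\sum_{i=0}^{p-1}(4i+2)=2p^2$. ∎

Let $U_{j,k}$ be the set of variables in rows $0,\dots,j$ of columns $1,\dots,k$. To *clear* variables means to set them to 0.

**Lemma 4.** *Suppose that $\Phi[a_q,\dots,a_{j+1}]$ is true, and that $R_{i,k'}$ shows $a_i$ for all $i>j$ and $k'\le k$. Then $U_{j,k}$ can be cleared in at most $D_j=n^{2j+2}$ steps, flipping only variables in $U_{j,k}$.*

*Proof.* We use induction on $j$. Since paths can be reversed, the claim also implies that $U_{j,k}$ can be given any values in at most $2D_j$ steps.

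For $j=0$, every clause of columns $1,\dots,k$ has a literal that holds. Lemma 3 applies to their check cells. There are at most $n/4$ of these, so $n^2$ steps suffice.

Let $j\ge1$. Call $b$ *good* if $\Phi[a_q,\dots,a_{j+1},b]$ is true. Whenever $R_{j,1},\dots,R_{j,k'}$ all show the same good value, where $k'\le k$, the induction hypothesis lets us set $U_{j-1,k'}$ arbitrarily. In particular we can make $T_{j-1,k'}$ show either value. By a *move* we mean at most one such preparation followed by at most one flip in row $j$. A move takes at most $3D_{j-1}$ steps.

If $Q_j=\forall$, both values are good. The guards in Definition 2 then show that Lemma 3 applies to
$$R_{j,1},E_{j,1},T_{j,1},\ \dots,\ R_{j,k},E_{j,k},T_{j,k}.$$
These cells can be cleared in $18k^2$ moves. One more move clears $U_{j-1,k}$.

If $Q_j=\exists$, fix a good value $b$. Suppose that $R_{j,1},\dots,R_{j,k'}$ show $b$. Then $E_{j,k'}$ can be set arbitrarily in 2 moves. Hence $T_{j,k'}$ can be set arbitrarily in $2(2+1)=6$ moves, and $R_{j,k'+1}$ in $2(6+1)=14$ moves. None of this changes $R_{j,1},\dots,R_{j,k'}$. The cell $R_{j,1}$ is always free. We first make all $k$ registers show $b$, from left to right. Then, for $k'=k,\dots,1$, we clear $T_{j,k'}$, $E_{j,k'}$, $U_{j-1,k'}$ and $R_{j,k'}$, in this order. The last of these operations disturbs only earlier columns. The total is at most $14k+(6+2+1+14)k=37k$ moves.

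In both cases we use at most $37K^2$ moves. By (2), this is at most $111K^2D_{j-1}\le n^2D_{j-1}$ steps. ∎

*Proof of Theorem 2.* Each variable has at most three guards, and each guard has at most four conditions. If $\Phi$ is false, Lemma 1 and Lemma 2 with $(j,k)=(q,K)$ give $ed(s_I)\ge2^K$.

If $\Phi$ is true, Lemma 4 connects any two assignments of the grid in at most $2n^{2q+2}$ steps. While all grid variables are 1, the variables $z_i$ can be given any values in at most $n$ steps: set them to 1 in increasing order, then to their targets in decreasing order. The diameter is therefore at most $4n^{2q+2}+n\le n^{2q+3}$.

Let $W=4(m+5q)$ and $K=W^a$, where the integer constant $a$ satisfies $a/(a+1)\ge\eta$ and $a\gamma\ge2$. By (2), $W^a\le n\le W^{a+1}$. Hence $K\ge n^\eta$. Also $n^\gamma\ge W^2\ge(2q+3)\log n$ once the formula exceeds a constant size. This proves hardness.

For membership in **PSPACE**, use (1). Guess a path step by step, keeping its length in a binary counter, and then guess a relaxed plan for its endpoint that is shorter than the given one. This suffices because **NPSPACE** = **PSPACE**. ∎

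### A.3 Certificates

**Lemma 5.** *Given a set $A$ of steps and states $s,s'$, one can compute $d_A(s,s')$ in polynomial time.*

*Proof.* Let $U$ consist of $s$, $s'$ and the endpoints of the steps in $A$. Let $d_i$ be the distance under licensed moves after projecting to the first $i$ variables $x_1,\dots,x_i$. We have $d_0=0$.

Given $d_{i-1}$ on $U$, form a weighted graph on $U$. Join $u$ and $v$ with weight $d_{i-1}(u,v)$ if $u(x_i)=v(x_i)$. Join the endpoints of each step changing $x_i$ with weight 1. Cutting a licensed path at its moves of $x_i$ shows that $d_i$ on $U$ is the distance in this graph. All finite distances are smaller than the number of states, so they have polynomially many bits. ∎

We need some notation for Theorem 3. For a walk $\tau$ and a set $Y$ of consecutive variables, $\tau|Y$ is obtained by restricting all states to $Y$ and dropping the steps on other variables. Steps keep their identity under this operation and when passing to subwalks. Given $A$, let $A_{\tau,Y}$ be the set of steps of $\tau|Y$ that come from $A$, and put
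$$e(\tau,Y)=\log\big(1+\mathrm{diam}(\tau|Y,A_{\tau,Y})\big).$$
We have $e(\tau,\emptyset)=0$, and enlarging $A$ never increases $e(\tau,Y)$.

The *first-visit steps* of $\tau$ are those giving a variable a value it has not had before on $\tau$. There are $\mathrm{wt}(\tau)$ of them, and they form a spanning tree on each $V_x(\tau)$. If $A$ contains those on $x$, then

$$e(\tau,\{x\})\le\log|V_x(\tau)|\le|V_x(\tau)|-1. \tag{3}$$

**Lemma 6.** *Let $\tau$ be a subwalk of $\sigma$, and let the variables $Y'$ directly follow the variables $Y$. Any two states in $\mathrm{box}(\sigma|Y)\times\mathrm{box}(\tau|Y')$ are joined by at most $2^{e(\sigma,Y)+e(\tau,Y')}-1$ moves licensed by $A_{\sigma,Y\cup Y'}$. In particular,*
$$e(\sigma,Y\cup Y')\le e(\sigma,Y)+e(\sigma,Y').$$

*Proof.* Join the $Y'$-parts by $\ell\le2^{e(\tau,Y')}-1$ moves licensed by $A_{\tau,Y'}$. Before each move, bring the $Y$-part to the assignment it has at the licensing step. At the end, bring it to its target. All these assignments lie in $\mathrm{box}(\sigma|Y)$, and moves on $Y$ do not depend on $Y'$. The total length is at most $\ell+(\ell+1)(2^{e(\sigma,Y)}-1)=(\ell+1)2^{e(\sigma,Y)}-1$. ∎

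We write $w[x:=v]$ for the state $w$ with the value of $x$ replaced by $v$.

**Lemma 7.** *Let $\mathrm{wt}(\sigma)\le n$, let $A$ be a set of steps of $\sigma$ containing its first-visit steps, and let $w\in\mathrm{box}(\sigma)$ and $D\ge1$. Suppose that $d_A(w,w[x:=v])\le D$ for all but at most $t$ of the facts $(x,v)$ visited by $\sigma$. Then $1+\mathrm{diam}(\sigma,A)\le3^t\cdot3nD$.*

*Proof.* Put $f(x,v)=d_A(w,w[x:=v])$. A shortest path realizing $f(x,v)$ moves no variable later than $x$, and remains valid whatever values those variables have. Changing variables from last to first therefore gives

$$d_A(w,u)\le\sum_xf(x,u(x))\qquad\text{for all }u\in\mathrm{box}(\sigma). \tag{4}$$

Initially, call the facts with $f\le D$ *treated*. Let $S$ be the sum of $f$ over treated facts. Since $f(x,w(x))=0$, we start with $S\le nD$.

Treat the remaining facts variable by variable, in increasing order. For each variable $x$, proceed outward from $w(x)$ along the spanning tree. The next fact $(x,v)$ is then joined to a treated fact $(x,v')$ by a step $(u,u')\in A$, and all facts of earlier variables are treated. Go to $w[x:=v']$, bring the earlier variables to their values in $u$, move $x$, and restore the earlier variables. By (4),
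$$f(x,v)\le f(x,v')+2\sum_{y\text{ earlier than }x}f(y,u(y))+1\le2S+1.$$
Thus treating a fact at most triples $2S+1$. At the end, (4) gives
$$1+\mathrm{diam}(\sigma,A)\le2S+1\le3^t(2nD+1)\le3^t\cdot3nD.\qquad∎$$

*Proof of Theorem 3.* Fix $g$ and $n$, and use induction on $c$. For $c=0$, take the first-visit steps and apply (3) and Lemma 6.

Assume the claim for $c$, and put
$$r=\frac{50}{50+c},\qquad \zeta=(20g)^c,\qquad \omega=\zeta\lceil\log3n\rceil,$$
$$C=\lceil4/r\rceil,\qquad t=12\omega,\qquad k=Ct,\qquad K=Ck.$$
Let $\sigma$ have weight $m$. Discard the variables it never changes. We start with $A$ as the set of first-visit steps of $\sigma$, and enlarge $A$ as we go.

*Intervals.* The *position* of a variable is the weight of $\sigma$ on all variables up to and including it. Positions are distinct numbers in $\{1,\dots,m\}$. For an interval $I$ of integers, let $X(I)$ be the set of variables with position in $I$. Its first variable, if any, is the *head* of $I$. The others form the *body* $B(I)$. Then $\mathrm{wt}(\sigma|B(I))\le|I|$, and $J\subseteq I$ implies $B(J)\subseteq B(I)$.

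To *serve* $(\tau,I)$, for a subwalk $\tau$, means to add to $A$ the first-visit steps of $\tau$ on the head of $I$, together with the steps that the induction hypothesis provides for $\tau|B(I)$. This adds at most $\zeta\,\mathrm{wt}(\sigma|X(I))$ steps. By (3) and Lemma 6, it ensures

$$e(\tau,X(I))\le r\,\mathrm{wt}(\tau|B(I))+2\omega\le r|I|+2\omega. \tag{5}$$

*Levels.* Divide $\{1,\dots,m\}$ into $p=\lfloor m/K\rfloor$ consecutive *groups* $G_1,\dots,G_p$ of length $K$, followed by a remainder. Divide each group into $C$ *blocks* of length $k$.

A subwalk *misses* a fact if $\sigma$ visits that fact and the subwalk does not. The *level* of a block $J$ is the least integer $\ell\ge1$ such that some subwalk of length at most $2^\ell$ misses at most $t$ facts on $B(J)$. Since $\sigma$ misses nothing, levels lie in $\{1,\dots,g\}$. The level of a group is the least level of its blocks.

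*Pairing the groups.* Scan the groups from left to right, using an initially empty stack. If the top group $G_a$ has level at least that of the current group $G_b$, pop $G_a$ and call $G_b$ a *closer* with *partner* $G_a$. Otherwise, or if the stack is empty, push $G_b$.

Levels strictly increase up the stack, so it never holds more than $g$ groups. Let $\kappa(i)$ count the closers among $G_1,\dots,G_i$. Then $\kappa(p)\ge(p-g)/2$. We will maintain

$$e(\sigma,X(G_1\cup\dots\cup G_i))\le F(i):=i(rK+6\omega)-2t\,\kappa(i). \tag{6}$$

This holds for $i=0$. If $G_b$ is pushed, serve $(\sigma,G_b)$. Then (6) for $i=b$ follows from (5) and Lemma 6.

*Handling a closer.* Let $G_b$ be a closer of level $\ell$ with partner $G_a$. Let $j$ be the number of closers strictly between them, so that $\kappa(b)=\kappa(a-1)+j+1$. Exactly $j$ groups are pushed strictly between $G_a$ and $G_b$, and each has higher level than $G_a$. Hence $G_a\cup\dots\cup G_{b-1}$ contains at least $(j+1)C$ blocks of level at least $\ell$.

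Write $G_b=G'\cup J\cup G''$, where $J$ is a block of level $\ell$, and $G'$ and $G''$ are the parts before and after it. Put
$$I=G_a\cup\dots\cup G_{b-1}\cup G'\cup J.$$
Choose a subwalk of length at most $2^\ell$ that misses at most $t$ facts on $B(J)$. Split it at a state $w$ into halves $\tau_1,\tau_2$, each of length at most $2^{\ell-1}$. We claim that

$$\mathrm{wt}(\tau_i|B(I))\le|I|-(j+1)Ct\qquad(i=1,2). \tag{7}$$

If $\ell\ge2$, then $\tau_i$ misses more than $t$ facts on the body of every block of level at least $\ell$. Each missed fact lowers its weight by one relative to $\sigma$, which gives (7). If $\ell=1$, the left side of (7) is at most 1 and the right side is at least $k$.

Now serve $(\sigma,G')$, $(\sigma,G'')$, $(\tau_1,I)$ and $(\tau_2,I)$. Let
$$Y=X(G_1\cup\dots\cup G_{b-1}\cup G'\cup J).$$
We work in $\sigma|Y$ and bound the distance from $w$ to $w[x:=v]$ for two kinds of facts visited by $\sigma$.

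- If $x\in Y\setminus B(J)$, the distance is at most $2^{L_1}$, where
$$L_1=F(b-1)+r|G'|+3\omega.$$
Indeed, $Y\setminus B(J)$ is an initial segment of the variables. Lemma 6 gives $e(\sigma,Y\setminus B(J))\le L_1$, using (6) for the earlier groups, (5) for $G'$, and (3) for the head of $J$.
- If $x\in B(J)$ and $\tau_i$ visits $(x,v)$, then both states lie in $\mathrm{box}(\sigma|X(G_1\cup\dots\cup G_{a-1}))\times\mathrm{box}(\tau_i|X(I))$. By Lemma 6 and (5)–(7), the distance is at most $2^{L_2}$, where
$$L_2=F(a-1)+r|I|-(j+1)rCt+2\omega.$$

At most $t$ facts are of neither kind. Lemma 7 gives $e(\sigma,Y)\le\max(L_1,L_2)+2t+\omega$. Appending $G''$ by Lemma 6, we obtain
$$e(\sigma,X(G_1\cup\dots\cup G_b))\le\max(L_1,L_2)+2t+r|G''|+3\omega.$$

Recall that $rk=rCt\ge4t$. If the maximum is $L_1$, the right side equals
$$F(b-1)+rK+6\omega-(rk-2t)\le F(b).$$
If the maximum is $L_2$, it equals
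$$F(a-1)+(b-a+1)rK+5\omega-\big((j+1)rCt-2t\big)\le F(b),$$
because $(j+1)rCt-2t\ge2t(j+1)$. This establishes (6) for $i=b$.

*The diameter.* Finally, serve $\sigma$ on the remainder. Using $t=12\omega$ and $\kappa(p)\ge(p-g)/2$, we get
$$\log(1+\mathrm{diam}(\sigma,A))\le F(p)+r(m-pK)+2\omega\le rm-6\omega p+(12g+2)\omega.$$
We have $p\ge m/(12C^2\omega)-1$ and $C\le5/r$. The right side is therefore at most
$$\Big(r-\frac{r^2}{50}\Big)m+(12g+8)\omega\le\frac{50\,m}{51+c}+20g\,\omega,$$
as required for $c+1$.

*The size of $A$.* The first-visit steps contribute $m$. The intervals served with $\sigma$ are disjoint, and contribute at most $\zeta m$. Each position lies in the interval $I$ of at most $g$ closers, because their partners are on the stack at the same time. The halves thus contribute at most $2g\zeta m$. In total, $|A|\le(1+\zeta+2g\zeta)m\le20g\zeta m$. ∎

*Proof of Theorem 4.* A certificate consists of a state $s'$, a relaxed plan for $s'$ shorter than $h^+(s)$, and a set $A$ of at most $n^2$ state space arcs. Its *value* is $d_A(s,s')-1$. Given $h^+(s)$, we can check the certificate and compute its value in polynomial time, by Lemma 5.

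An operator's preconditions concern only the affected variable and earlier ones, and every arc can be reversed. So all moves licensed by $A$ are arcs. By (1), the value of a certificate is at least $ed(s)$.

Let $\sigma$ be a shortest path from $s$ to a state $s'$ with smaller $h^+$. It has length $ed(s)+1$ and weight at most $n$. We apply Theorem 3 with $g=\max(1,\lceil\log(ed(s)+1)\rceil)$.

For (a), a "yes" instance has $g\le n^\gamma+2$. Take $c=\lceil50/\delta\rceil-1$. Then $50/(50+c)<\delta$ and $c\gamma<1$, so $(20g)^c\lceil\log3n\rceil=o(n)$. For large $n$, Theorem 3 yields a certificate of value less than $2^{\delta n}$. A "no" instance has no such certificate. Tasks with bounded $n$ can be decided directly. Hardness is Theorem 1.

For (b), use the oracle and binary search to compute $h^+(s)$, and then the least value $B$ of a certificate. Take the largest $c\ge0$ with $(20g)^c\le\sqrt n$. Then $c+1>\log n/(2\log20g)$, and Theorem 3 gives
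$$\log(1+B)\le\frac{100\,n\log20g}{\log n}+\sqrt n\,\lceil\log3n\rceil.$$
This is the claimed bound. Since $B$ is the least value of a certificate, the proof of (a) shows that the same algorithm also satisfies (C) in Section 4. ∎

### A.4 Conditions That Hold in the Current State

The following example shows that acyclicity cannot be tested after discarding the conditions that are true in the current state.

**Example 1.** *Let $x,y,z$ be binary variables. We may flip $x$ in either direction if $y=0$, flip $y$ if $x=0$, and flip $z$ if $x=y=1$. The goal is $z=1$, and $s=(0,0,0)$.*

*The states reachable from $s$ are $(0,0,0)$, $(1,0,0)$ and $(0,1,0)$. In each of them a relaxed plan must flip all three variables, and three steps suffice. So $h^+=3$ throughout, there is no exit, and $s$ is a local minimum.*

*Now take the optimal relaxed plan for $s$ that flips $x$, $y$ and $z$ in this order, and choose $z$ as the leaf in Definition 1 of Hoffmann (2011). That definition inserts an arc only for a precondition that is false in $s$. Its graph therefore has just the arcs $(x,z)$ and $(y,z)$, and is acyclic. All transitions are invertible and have no side effects. The deleted fact $z=0$ is needed neither by the goal nor by any other operator. The graph is thus successful in the sense of his Definition 2, and his Theorem 2 wrongly concludes that $s$ is not a local minimum.*

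The causal graph of this task has a cycle between $x$ and $y$, so the task is not basic. TorchLight's global analysis retains that cycle and correctly gives no guarantee.
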